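# The Cost of Asymmetric Spillovers for Treatment Allocation in Sequential Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitagawa and Wang (2023) allocate treatments in a logit network game without knowing the order in which agents revise their choices. This is possible because their spillovers are exactly symmetric. We determine how far symmetry can be relaxed. Suppose that Dobrushin's condition holds for rows and columns with coefficient $r<1$, that the asymmetry is at most $\epsilon$, and that each of the $N$ agents is selected with a probability that is at least $\lambda/N$ and does not depend on her own action. Per-capita welfare then lies within $\epsilon(1+\lambda^{-1/2})/(8(1-r))$ of its value under uniform selection. We construct games that attain this bound, constant included, as $N\to\infty$ and then $\lambda\to0$ and $\epsilon/\sqrt\lambda\to0$. If selection may depend on the allocation, the worst-case minimax regret per capita is twice the bound in the same limit. Moreover, in every large game with bounded degrees and payoffs, a single pair with asymmetry of order $\epsilon$ lets a selection process with $\lambda$ of order $\epsilon^2$ hold all but a small fraction of the agents at any prescribed actions, whatever the allocation.

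## 1 Introduction

A planner who targets a treatment in a social network rarely observes when agents reconsider their choices. The sequential games of Nakajima (2007) and Mele (2017) are attractive because she does not need to. If spillovers are symmetric, and an agent's chance of being selected does not depend on her own current action, then every selection process yields the same Gibbs distribution of outcomes. Kitagawa and Wang (2023), henceforth KW, build a targeting method on this fact. They maximize a mean field approximation of stationary welfare and state a regret bound in which the selection process does not appear.

Exact symmetry is a strong requirement. It fails if one friendship is not reciprocated, or if peer effects are divided by the number of friends and two friends have different degrees. One might hope that a small asymmetry adds only a small term to the regret bound, particularly under Dobrushin's condition, which KW impose. We show that no such extension holds uniformly over the selection processes that KW allow, and we find the term that must be added.

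Let $\epsilon$ measure the asymmetry, let $r<1$ be the Dobrushin coefficient, and let $\lambda/N$ be a lower bound on the selection probabilities. KW assume $\epsilon=0$ and $\lambda>0$. We obtain three results.

First, the selection process moves per-capita welfare by at most $\epsilon(1+\lambda^{-1/2})/(8(1-r))$. This gives a regret bound for mean field targeting in directed networks (Theorem 3.1).

Second, this bound cannot be improved. For large networks, it is attained up to a factor that tends to one as $\lambda$ and $\epsilon/\sqrt\lambda$ tend to zero. When selection may depend on the allocation, as in KW, the worst-case minimax regret per capita in this limit is
$$
(1+o(1))\,\frac{\epsilon}{4(1-r)\sqrt\lambda}
$$
(Theorem 3.2). The lower bound applies to a planner who knows every payoff parameter and has unlimited computing power.

Third, the effect needs no special network. Take any large game with bounded degrees and payoffs in which one pair has asymmetry of order $\epsilon$. For any action profile, some selection process with $\lambda$ of order $\epsilon^2$ holds nearly all agents at that profile under every allocation (Theorem 3.3). Thus **in a large sparse network, one asymmetric link makes both near-zero and near-universal take-up consistent with KW's assumption on selection.** For small $\epsilon\geq\lambda$, the order of the regret lower bound also survives when selection cannot depend on the allocation (Theorem 3.4).

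Our selection processes are adversarial. They show what the assumptions imply, and we do not offer them as descriptions of behavior.

### 1.1 Literature Review

The Gibbs form of logit dynamics goes back to Blume (1993). Mele (2017) and Badev (2021) use its invariance to the meeting process in structural estimation. Bhattacharya and Sen (2024) study mean field estimation of causal effects, and Chen and Mossel (2024) study the complexity of targeting. Both take a Gibbs distribution as given. Alós-Ferrer and Netzer (2010) and Marden and Shamma (2012) examine how revision protocols affect the states selected as noise vanishes. We hold the noise fixed and let the network grow.

Two papers are closest to ours. Candogan, Ozdaglar and Parrilo (2013, Corollary 5.2) bound the distance between the stationary distribution of a near-potential game and a Gibbs distribution. With $N$ binary players, their bound is informative only when the distance to a potential game is of order $2^{-N}$ or smaller. Maes and Netočný (2013) show that, without detailed balance, symmetric changes in transition rates can reverse which of two states is more likely. Their proof sends all rates off a chosen spanning tree to zero. We borrow from them the idea of making one path fast. See also Owen, Gingrich and Horowitz (2020), who bound the response to such changes in terms of cycle forces. These results do not quantify the role of a lower bound on the rates. To our knowledge, the size-independent trade-off between $\epsilon$ and $\lambda$, its sharp constant, and the single-link result are new.

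Several of our tools are standard. Lemma 2.1 is a form of the entropy production balance (Schnakenberg, 1976). Lemma A.1 follows comparison and variance arguments under Dobrushin's condition (Föllmer, 1982; Wu, 2006; Bresler and Nagaraj, 2019; Reinert and Ross, 2019). We also use Gray codes (Knuth, 2011) and a path argument in the style of Diaconis and Stroock (1991).

## 2 Model

### 2.1 Setup

Units $i=1,\dots,N$ take actions $y_i\in\{0,1\}$, and we write $\sigma_i=2y_i-1$. The planner chooses an allocation $D=(d_1,\dots,d_N)\in\{0,1\}^N$ with $\sum_id_i\le\kappa$, where $\kappa\ge1$. Under the quadratic utility of KW, unit $i$'s gain from choosing action 1 is
$$
h_i(y)=\alpha_i+\sum_{j\ne i}\beta_{ij}y_j .
$$
The coefficients may depend on $D$, the covariates and the network. Let $p_i=\Lambda(h_i)$, where $\Lambda$ is the logistic function. For a function $f$ of the action profile, let $\partial_if=f(1,y_{-i})-f(0,y_{-i})$.

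**Assumption 1 (Limited Interactions).** There is $r<1$ such that $\sum_j|\beta_{ij}|\le4r$ and $\sum_j|\beta_{ji}|\le4r$ for all $i$ and $D$.

**Assumption 2 (Limited Asymmetry).** $\sum_j|\beta_{ij}-\beta_{ji}|\le4\epsilon$ for all $i$ and $D$.

Assumption 1 is Dobrushin's condition for rows and columns. The case $\epsilon=0$ is the potential game of KW.

**Running example: microfinance.** A household may follow the borrowing decision of a village leader who pays less attention to the household. The parameter $\epsilon$ bounds the total of these imbalances over each household's links.

### 2.2 Sequential Decision Process

In each period one unit is selected. It chooses action 1 with probability $p_i$, and all other actions stay fixed.

**Definition 2.1 (Selection Process).** A selection process with floor $\lambda\in(0,1]$ selects unit $i$ with probability $\rho_i=\rho_i(y_{-i};D)\ge\lambda/N$, where $\sum_i\rho_i=1$ at every profile. We denote the set of these processes by $\mathcal S_\lambda$, and the subset that does not depend on $D$ by $\mathcal S^\circ_\lambda$.

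Assumption 2 of KW says that $\rho\in\mathcal S_\lambda$ for some $\lambda>0$. The floor can be read as the share of periods in which the unit is drawn uniformly at random.

### 2.3 Stationary Distribution

The chain has a unique stationary distribution $\pi$, which has full support. Unmarked expectations are taken under $\pi$, and $\mathbb E_0$ refers to the stationary distribution under uniform selection. Stationarity means that
$$
\sum_i\mathbb E\big[\rho_i\,(p_i-Y_i)\,\partial_if\big]=0\quad\text{for every } f. \tag{1}
$$
Let $q_i=\pi(Y_i=1\mid Y_{-i})$. Under symmetry, $q_i=p_i$. In general we measure the discrepancy by
$$
J_i=(p_i-q_i)(\operatorname{logit}p_i-\operatorname{logit}q_i)\ \ge\ 4(p_i-q_i)^2 .
$$

**Lemma 2.1 (Entropy Balance).** *Let $\Psi$ be any function of the action profile, and let $F_i=h_i-\partial_i\Psi$. For every selection process,*
$$
\sum_i\mathbb E[\rho_iJ_i]=\sum_i\mathbb E[\rho_i(p_i-q_i)F_i]\le\frac14\sum_i\mathbb E[\rho_iF_i^2].
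$$

The proof is in Appendix A.1. The function $\Psi$ serves as an approximate potential. Different choices of $\Psi$ give our upper bound and our lower bounds for sparse networks.

## 3 Treatment Allocation

Welfare is stationary take-up, $W_\rho(D)=\sum_i\mathbb E[Y_i]$. We write $W_0(D)$ for its value under uniform selection. A planner who knows the payoffs, but knows only that $\rho\in\mathcal S$, has minimax regret
$$
\mathcal R(\mathcal S)=\inf_{\hat D}\ \sup_{\rho\in\mathcal S}\ \Big\{\max_DW_\rho(D)-\mathbb E_{\hat D}\,W_\rho(\hat D)\Big\}.
$$
The infimum is over randomized feasible allocations.

### 3.1 Welfare Approximation

The mean field welfare of KW is $\tilde W(D)=\sum_i\tilde\mu_i$, where $\tilde\mu_i=\Lambda(h_i(\tilde\mu))$. Under Assumption 1 this system is an $\ell_1$ contraction, so it has a unique solution even without symmetry.

**Theorem 3.1 (Upper Bound).** *Under Assumptions 1 and 2, for every $\rho\in\mathcal S_\lambda$ and every $D$,*
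$$
|W_\rho(D)-W_0(D)|\le N\bar e,\qquad \bar e:=\frac{\epsilon\,(1+\lambda^{-1/2})}{8(1-r)} .
$$
*Hence $\mathcal R(\mathcal S_\lambda)\le2N\bar e$. Moreover, every feasible $\hat D$ satisfies*
$$
\max_DW_\rho(D)-W_\rho(\hat D)\le2N\bar e+\frac{\sum_{i,j}\beta_{ij}^2}{20(1-r)^2}+\Big[\max_D\tilde W(D)-\tilde W(\hat D)\Big].
$$

The proof is in Appendix A.2. The last term is the optimization error, which KW study for the greedy algorithm. The middle term is the mean field error. It is bounded when all $\beta_{ij}$ are $O(1/N)$, but can be of order $N$ in sparse networks. Our concern is the first term.

**Remark 3.1.** We do not use the transportation inequality in Lemma 3.2 of KW, because its constant cannot be independent of $N$. For i.i.d. Bernoulli vectors with means $1/2$ and $3/4$, the Wasserstein distance is $N/4$, while the square root of the Kullback–Leibler divergence is of order $\sqrt N$.

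### 3.2 Sharpness of the Bound

**Theorem 3.2 (Sharp Lower Bound).** *Fix $r,\zeta\in(0,1)$. There is $c>0$ such that the following holds whenever $\lambda\le c$ and $0<\epsilon\le c\sqrt\lambda$. For all sufficiently large $N$, there are a game satisfying Assumptions 1 and 2 and processes $\rho^+,\rho^-\in\mathcal S_\lambda^\circ$ such that, for every $D$,*
$$
\pm\big(W_{\rho^\pm}(D)-W_0(D)\big)\ge(1-\zeta)\frac{N\epsilon}{8(1-r)\sqrt\lambda}.
$$
*In this game,*
$$
\mathcal R(\mathcal S_\lambda)\ge(1-\zeta)\frac{N\epsilon}{4(1-r)\sqrt\lambda}.
$$

Appendix A.3 gives the construction, whose stationary distribution is explicit. The network consists of a complete graph with symmetric spillovers, $O(\log(1/\lambda))$ asymmetric pairs, and one isolated unit. It has $W_0=\tilde W$, so none of the loss is mean field error.

In this example the treatment affects welfare only through the selection process. Theorem 3.4 covers the opposite case, in which it affects only payoffs.

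### 3.3 Sparse Networks

We now show that every sparse game with an asymmetric link is exposed to the same effect.

**Assumption 3 (Sparse Network with an Asymmetric Link).** There is an undirected graph of maximum degree at most $\bar N$ such that, for every $D$:

1. $\beta_{ij}=0$ unless $i$ and $j$ are adjacent;
2. $|h_i(y)|\le H$ for all $i$ and $y$;
3. $\Delta:=\beta_{21}-\beta_{12}\ge\epsilon/\bar N>0$.

If the $\beta_{ij}$ do not depend on $D$ and $\epsilon>0$ is the smallest constant allowed in Assumption 2, then the third condition follows from the first after relabeling the units.

**Theorem 3.3 (One Link Suffices).** *Suppose that Assumptions 1 to 3 hold.*

*(a) For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $(\delta,r,H,\bar N)$, with the following property. If $\lambda\le c\epsilon^2$ and $N\ge C\log^2(2+1/\epsilon)$, then for every profile $y^*$ there is $\rho\in\mathcal S_\lambda^\circ$ such that*
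$$
\sum_i\pi(Y_i\ne y_i^*)\le\delta N\quad\text{for every }D.
$$

*(b) Suppose also that all $\beta_{ij}\ge0$. There is $c>0$, depending only on $(r,H,\bar N)$, such that if $\lambda\le\epsilon\le c$ and $N$ is sufficiently large, then some $\rho^+,\rho^-\in\mathcal S_\lambda^\circ$ satisfy*
$$
\pm\big(W_{\rho^\pm}(D)-W_0(D)\big)\ge cN\min\{1,\epsilon/\sqrt\lambda\}\quad\text{for every }D.
$$

Part (b) matches the order of Theorem 3.1 game by game. Part (a) and Theorem 3.1 locate the breakdown at $\lambda\asymp\epsilon^2$. Far above this level, payoffs nearly determine per-capita welfare. Far below it, they are compatible with welfare near either extreme.

The idea is as follows. A tour of the four action profiles of units 1 and 2 produces a total utility gain of $\Delta$, which would be zero in a potential game. A selection process can use a few other units as a counter that chains $L$ tours together. This creates log-odds of order $\epsilon L$ between the two ends of the counter. We let the favored end depend on the parity of total take-up. The counter and $y_{-i}$ then carry information about $y_i$, so selection can respond to a unit's own action while satisfying Definition 2.1. The counter needs about $L^2$ periods to adjust, and the floor disturbs it every $1/\lambda$ periods. Hence $L$ can be of order $\lambda^{-1/2}$.

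**Theorem 3.4 (Regret with Allocation-Independent Selection).** *Let $\alpha_i=d_i-1$ and $\beta_{21}=4\epsilon$, let all other $\beta_{ij}$ be zero, and let $\kappa=\lfloor N/2\rfloor$. There is an absolute constant $c>0$ such that, for $\lambda\le\epsilon\le c$ and all sufficiently large $N$,*
$$
\mathcal R(\mathcal S_\lambda^\circ)\ge cN\min\{1,\epsilon/\sqrt\lambda\}.
$$

This game is an instance of KW's empirical specification with a single directed link. Appendices A.4 to A.6 prove Theorems 3.3 and 3.4.

**Remark 3.2.** Our processes select a few units very often, but the welfare shifts do not require this. Take many disjoint copies of an example of fixed size $N_0$, and draw a copy uniformly in each period. The stationary distribution is the product over copies, so the per-capita shift is unchanged. Every $\rho_i$ now lies in $[\lambda/N,N_0/N]$ and depends on fewer than $N_0$ actions.

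## 4 Conclusion

Under Dobrushin's condition, the worst-case cost of ignoring the selection process is governed by $\epsilon/\sqrt\lambda$. A planner who relies on approximate symmetry therefore also needs a quantitative restriction on selection, such as a floor well above $\epsilon^2$. Better approximation or optimization cannot replace that restriction.

Two questions remain open. We have found the exact regret constant for $\mathcal S_\lambda$, but only the order for $\mathcal S_\lambda^\circ$. Our lower bounds also use pairs whose own asymmetry is of order $\epsilon$, so they do not settle the case in which every $\beta_{ij}$ is $O(1/N)$ and $\lambda$ is fixed.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Lemma 2.1

None of $\rho_i$, $p_i$ and $\partial_if$ depends on $y_i$, so we may replace $Y_i$ by $q_i$ in (1). Take $f=\log\pi-\Psi$. Then $\partial_if=\operatorname{logit}q_i-\operatorname{logit}p_i+F_i$, which gives the equality. The inequality follows from the equality and
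$$
(p_i-q_i)F_i\le2(p_i-q_i)^2+F_i^2/8\le J_i/2+F_i^2/8. \qquad\blacksquare
$$

### A.2 Proof of Theorem 3.1

**Lemma A.1.** *Suppose that Assumption 1 holds.*

*(i) If $|\partial_ig|\le1$ for all $i$, there is a function $\hat g$ with*
$$
\sum_i(p_i-y_i)\partial_i\hat g=\mathbb E_0g-g,\qquad|\partial_i\hat g|\le\frac1{1-r}.
$$
*Consequently, for every selection process,*
$$
|\mathbb Eg-\mathbb E_0g|\le\frac1{1-r}\sum_i\mathbb E|p_i-q_i|. \tag{2}
$$

*(ii) If all $\beta_{ij}\ge0$ and $g=\sum_iy_i$, then $\partial_i\hat g\ge1$.*

*(iii) $|W_0-\tilde W|\le\sum_{i,j}\beta_{ij}^2/(40(1-r)^2)$.*

*Proof.* Let $P_\tau$ be the semigroup of the continuous-time chain in which every unit revises at rate one. Its generator is $f\mapsto\sum_i(p_i-y_i)\partial_if$.

Start two copies at profiles that differ only at $j$, and couple them with common clocks and common uniform draws. Let $A=(|\beta_{il}|/4)_{i,l}$. The vector $e(\tau)$ of disagreement probabilities satisfies $\dot e\le(A-I)e$. Hence, if $|\partial_ig|\le a_i$ for all $i$,
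$$
|\partial_jP_\tau g|\le\big(a'\exp(\tau(A-I))\big)_j. \tag{3}
$$
When $a$ is the vector of ones, the right side is at most $e^{-(1-r)\tau}$. So $\hat g=\int_0^\infty(P_\tau g-\mathbb E_0g)\,d\tau$ has the properties in (i). Taking expectations under $\pi$ gives (2).

If all $\beta_{ij}\ge0$, the coupling is monotone, and unit $j$ disagrees at least until its first revision. For $g=\sum_iy_i$ this gives $\partial_jP_\tau g\ge e^{-\tau}$, which proves (ii).

For (iii), Assumption 1 gives $\|A\|_2\le r$. Differentiating $\mathbb E_0(P_\tau h_i)^2$ and using (3),
$$
\operatorname{Var}_0(h_i)=\int_0^\infty\sum_j\mathbb E_0\big[|p_j-Y_j|(\partial_jP_\tau h_i)^2\big]d\tau\le\frac{\sum_j\beta_{ij}^2}{2(1-r)}.
$$
Let $\mu=\mathbb E_0Y$. By (1), $\mu_i=\mathbb E_0\Lambda(h_i)$. Since $|\Lambda''|\le1/10$, we have $|\mu_i-\Lambda(h_i(\mu))|\le\operatorname{Var}_0(h_i)/20$. Sum over $i$ and use that the mean field map contracts $\ell_1$ distances by the factor $r$. $\blacksquare$

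*Proof of the theorem.* Put $F_i=\frac12\sum_j(\beta_{ij}-\beta_{ji})(y_j-\frac12)$, so that $|F_i|\le\epsilon$. The functions $h_i-F_i$ have symmetric coefficients, so they equal $\partial_i\Psi$ for a quadratic $\Psi$.

Let $e_i=|p_i-q_i|$. The equality in Lemma 2.1 gives $\sum_i\mathbb E[\rho_i(4e_i^2-\epsilon e_i)]\le0$. Completing the square and using $\sum_i\rho_i=1$,
$$
\frac\lambda N\sum_i\mathbb E(e_i-\epsilon/8)^2\le\sum_i\mathbb E\big[\rho_i(e_i-\epsilon/8)^2\big]\le\frac{\epsilon^2}{64}.
$$
By the Cauchy–Schwarz inequality, $\sum_i\mathbb Ee_i\le N\epsilon(1+\lambda^{-1/2})/8$. Now (2) gives the first claim. A maximizer of $W_0$ therefore has regret at most $2N\bar e$. The last claim follows by applying the first claim and Lemma A.1(iii) at $\hat D$ and at a maximizer of $W_\rho$. $\blacksquare$

### A.3 Proof of Theorem 3.2

We first choose the stationary distribution and then solve for the selection probabilities. It is enough to prove the theorem with $2\zeta$ in place of $\zeta$. The symbols $\sim$ and $o(1)$ refer to $\lambda\to0$, $\epsilon/\sqrt\lambda\to0$ and $N\to\infty$, uniformly over states.

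**Step 1: The game.** Let $M=4^k$ be the smallest power of four with $M\ge1/\lambda$, and write $N=n+2k+1$. Payoffs do not depend on $D$.

- There are $n$ *ordinary* units, with $h_i=\frac{4r}n\sum_j(y_j-\frac12)$, where the sum is over the other ordinary units.
- There are $k$ pairs $(a,b)$, with $h_a=-\epsilon\sigma_b$ and $h_b=\epsilon\sigma_a$.
- There is one isolated unit, with $h_i=0$.

Assumptions 1 and 2 hold for small $\epsilon$. The map $y\mapsto\mathbf 1-y$ negates every $h_i$, so $W_0=\tilde W=N/2$. It also turns a process $\rho^+$ that raises welfare into a process $\rho^-$ that lowers it by the same amount. We construct $\rho^+$.

Label the profiles $00,10,11,01$ of a pair by the *phases* $0,1,2,3\in\mathbb Z_4$. Adjacent phases differ in the action of one unit. When that unit is selected, the forward move has probability $\Lambda(\epsilon)$ and the backward move has probability $\Lambda(-\epsilon)$.

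Index the joint profiles of the pairs by $u\in\mathbb Z_M$ as follows. If $u$ has base-four digits $u_1,\dots,u_k$, least significant first, and $u_{k+1}=0$, then pair $j$ has phase $u_j-u_{j+1}$ modulo 4. This is a bijection, and each step $u\to u+1$ moves exactly one pair forward by one phase.

Let $\ell$ be the number of ordinary units choosing 1. Selection will depend on the ordinary units only through their count, and not at all on the isolated unit's action. Thus $(\ell,u)$ is a Markov chain.

**Step 2: The target distribution.** Set
$$
\omega=\frac{\lceil M\sqrt\lambda\rceil}M\sim\sqrt\lambda,\qquad\Gamma=\frac\epsilon{2\omega}=o(1),\qquad\eta=(1-\zeta)\Gamma .
$$
Let $\delta>0$ solve $\operatorname{logit}(\frac12+\delta)-4r\delta=\eta$. Then
$$
\delta\sim\frac\eta{4(1-r)}\sim(1-\zeta)\frac{\epsilon}{8(1-r)\sqrt\lambda}. \tag{4}
$$
Call a level $\ell$ *tilted* if $\frac12\le\ell/n<\frac12+\delta$. Put $\eta_\ell=\eta$ at tilted levels and $\eta_\ell=0$ elsewhere.

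An ordinary unit that sees $\ell$ other ordinary adopters has choice probability $p(\ell)=\Lambda\big(\frac{4r}n(\ell-\frac{n-1}2)\big)$. Define $\nu_0=1$ and, for $0\le\ell<n$,
$$
Q_\ell=\nu_\ell\,\frac{n-\ell}n\,p(\ell),\qquad\nu_{\ell+1}\,\frac{\ell+1}n\,(1-p(\ell))=e^{\eta_\ell}Q_\ell .
$$
For $v\in\mathbb Z_M$, let $\vartheta_v$ be the fractional part of $\omega v$, and let $w_v=e^{\Gamma\vartheta_v}$. Our unnormalized target is $\pi(\ell,u)=\nu_\ell w_v$, where $v=\ell+u$ throughout.

**Step 3: A circulation.** Put $T_\ell=(1+\zeta)\lambda\eta Q_\ell/\omega$ at tilted levels and $T_\ell=2\lambda\Gamma Q_\ell$ at the other levels $0\le\ell<n$. Put $T_{-1}=T_n=0$. Prescribe the net flows
$$
\begin{aligned}
(\ell,u)\to(\ell+1,u)&:\quad T_\ell(\vartheta_v-\vartheta_{v+1}),\\
(\ell,u)\to(\ell,u+1)&:\quad T_\ell\vartheta_{v+1}+T_{\ell-1}(1-\vartheta_v).
\end{aligned}
$$
At $(\ell,u)$, the outflow and the inflow both equal $T_\ell\vartheta_v+T_{\ell-1}(1-\vartheta_v)$. Selection probabilities that produce these flows therefore make the target stationary.

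**Step 4: The ordinary units.** Select an ordinary unit that sees $\ell$ other ordinary adopters with probability $\varrho_{\ell,u}/n$. The net flow from $(\ell,u)$ to $(\ell+1,u)$ is then
$$
\varrho_{\ell,u}\,Q_\ell\,(w_v-e^{\eta_\ell}w_{v+1}).
$$
We solve for $\varrho_{\ell,u}$. The difference $\vartheta_v-\vartheta_{v+1}$ is either $-\omega$ or $1-\omega$, so there are three cases.

| Level | $\vartheta_v-\vartheta_{v+1}$ | $w_v-e^{\eta_\ell}w_{v+1}$ | $\varrho_{\ell,u}$ |
|---|---|---|---|
| tilted | $-\omega$ | $\sim-\eta$ | $\sim(1+\zeta)\lambda$ |
| tilted | $1-\omega$ | $\sim\zeta\Gamma$ | $\sim(1-\zeta^2)\sqrt\lambda/\zeta$ |
| not tilted | either | $\sim\Gamma(\vartheta_v-\vartheta_{v+1})$ | $\sim2\lambda$ |

In each case $\lambda\le\varrho_{\ell,u}=o(1)$. The ordinary units thus meet the floor, and their total selection probability is $o(1)$.

**Step 5: The pairs.** The states $(\ell,u)$ and $(\ell,u+1)$ differ in the action of one unit. We give that unit the same selection probability at both states, as Definition 2.1 requires. Since $w_v\ge1$ and $w_{v+1}/w_v\le e^{\epsilon/2}$, the net flow per unit of selection probability is
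$$
\nu_\ell\big[w_v\Lambda(\epsilon)-w_{v+1}\Lambda(-\epsilon)\big]\ge\nu_\ell\Lambda(-\epsilon)(e^\epsilon-e^{\epsilon/2})\sim\nu_\ell\,\epsilon/4. \tag{5}
$$
The prescribed flow lies between $0$ and $(1+\omega)\max\{T_\ell,T_{\ell-1}\}$. The ratios $Q_\ell/\nu_\ell$ and $Q_\ell/\nu_{\ell+1}$ equal $\frac14+o(1)$ at tilted levels and are at most one elsewhere. The required probability is therefore nonnegative and at most
$$
(1+o(1))\max\Big\{\frac{(1+\zeta)\lambda\eta}{\omega\epsilon},\ \frac{8\lambda\Gamma}\epsilon\Big\}=\frac{1-\zeta^2}2+o(1).
$$
Each state lies on two such edges, so the pairs use total probability at most $1-\zeta^2+o(1)$.

**Step 6: The remaining floors.** Now fix $\lambda$ and $\epsilon$, and let $N$ grow. Add $\lambda/N$ to the selection probability of every unit in a pair. At each level $\ell$ this creates flow imbalances of size $O(\nu_\ell/N)$ that sum to zero over $u$.

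Such imbalances can be canceled by a nonnegative forward flow of size $O(\nu_\ell/N)$ around the cycle $\mathbb Z_M$: take partial sums and add a constant. By (5), this costs $O(1/N)$ in selection probability.

Give the remaining probability to the isolated unit. It is at least $\zeta^2/2$ and does not depend on that unit's action. We have defined $\rho^+\in\mathcal S_\lambda^\circ$, and the target is exactly stationary for it.

**Step 7: Welfare and regret.** The sum $\sum_uw_{\ell+u}$ does not depend on $\ell$, so the stationary law of $\ell$ is proportional to $\nu_\ell$. By Stirling's formula, $n^{-1}\log\nu_\ell-I(\ell/n)\to0$ uniformly in $\ell$. Here $I$ is continuous and has piecewise derivative
$$
I'(x)=-\operatorname{logit}x+4r(x-\tfrac12)+\eta\,\mathbf 1\{\tfrac12\le x<\tfrac12+\delta\}.
$$
This derivative is positive below $\frac12+\delta$ and negative above it. Hence $W_{\rho^+}/N\to\frac12+\delta$, and (4) gives the first claim.

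There are more than $N$ feasible allocations, so any randomized rule chooses some $D^\dagger$ with probability at most $1/N$. Use $\rho^+$ under $D^\dagger$ and $\rho^-$ under every other allocation. The regret is at least $(1-1/N)(W_{\rho^+}-W_{\rho^-})$, which gives the second claim. $\blacksquare$

### A.4 A Selection Process for Sparse Networks

From here on, Assumptions 1 to 3 hold. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(r,H,\bar N)$ and may change between lines. Note that $\epsilon/\bar N\le\Delta\le\min\{4\epsilon,8\}$.

The process has parameters $L=2^k\ge4$, a number $K\ge1$ with $K\lambda\le1/4$, and signs $s_i\in\{-1,1\}$. We put $\xi=\epsilon L$.

**The register.** Fix an integer $b$ with $\tanh(H/2)^b\le1/4$. Choose disjoint blocks $B_1,\dots,B_k$ with $|B_j|=bj$, and one further unit $o$. Choose these units to be pairwise nonadjacent, and neither equal nor adjacent to units 1 and 2. This is possible when $N\ge Ck^2$.

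We treat $\{1\}$ and $\{2\}$ as two more blocks and call the union of all blocks the *register*. Let $\mathcal P$ be the set of units outside the register other than $o$. Let $x$ denote the actions outside the register.

Read the parities of $B_1,\dots,B_k$ as the reflected Gray code of a number $t_0\in\{0,\dots,L-1\}$. This code has three properties that we use:

- consecutive numbers differ in one parity;
- the parity of $B_j$ changes $L2^{-j}$ times along the sequence;
- the parity of $B_k$ indicates whether $t_0\ge L/2$.

Put $t=t_0$ if $\sum_{i\in\mathcal P}y_i$ is even, and $t=L-1-t_0$ otherwise. Let $\varphi$ be the phase of the pair $(1,2)$, as in Appendix A.3. Define the *position* $v$, a centered height $m$, and a sign $S$ by
$$
v=4t+\big((\varphi+t)\bmod4\big),\qquad m=v-t-\frac{3L}2,\qquad S=\begin{cases}1&t\ge L/2,\\-1&t<L/2.\end{cases}
$$
Given $x$, the position is a bijection from the block parities to $\{0,\dots,4L-1\}$. A step $v\to v+1$ changes the parity of exactly one block, which we call $B(v)$. The step either advances $\varphi$ and raises $m$ by one, or advances $t$ and leaves $m$ unchanged. We also have
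$$
|m|\le3L/2,\qquad Sm\ge0,\qquad\sum_v|B(v)|\le3L+bL\sum_jj2^{-j}\le CL. \tag{6}
$$

**The selection probabilities.** Call a register unit *active* if changing its action moves the position by exactly one.

- A register unit in block $B$ has $\rho_i=\lambda/N+\mathbf 1\{i\text{ active}\}/(4|B|)$.
- A unit $i\in\mathcal P$ has $\rho_i=\lambda/N$ if $S\sigma_i=s_i$, and $\rho_i=K\lambda/N$ otherwise.
- Unit $o$ receives the remaining probability.

Whether a unit is active does not depend on its own action. Changing $y_i$ for $i\in\mathcal P$ reverses both $S$ and $\sigma_i$, so $S\sigma_i$ does not depend on $y_i$. Nothing depends on $y_o$. At most two blocks are active at a time, so $\rho_o\ge1/4$. Hence $\rho\in\mathcal S_\lambda^\circ$. All estimates below hold for each $D$, with the same constants.

**An approximate potential.** Define a symmetric matrix $\bar\beta$ as follows. If $i\notin\mathcal P$ and $j\in\mathcal P$, let $\bar\beta_{ij}=\bar\beta_{ji}=\beta_{ij}$. For all other pairs, use the average of $\beta_{ij}$ and $\beta_{ji}$. Let $\bar\Phi$ be a quadratic function with
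$$
h_i-\partial_i\bar\Phi=\sum_j(\beta_{ij}-\bar\beta_{ij})(y_j-\tfrac12).
$$
This difference is at most $2\epsilon$ in absolute value. It vanishes for $o$ and for the units in $B_1,\dots,B_k$. It equals $-\Delta\sigma_2/4$ for unit 1 and $\Delta\sigma_1/4$ for unit 2.

Take $\Psi=\bar\Phi+\Delta m/4$. When unit 1 is active, $\partial_1m=-\sigma_2$. When unit 2 is active, $\partial_2m=\sigma_1$. For every other active unit and for $o$, $\partial_im=0$. Thus $F_i=0$ for all active units and for $o$. In the remaining cases, $|F_i|\le2\epsilon+3\xi\le4\xi$ and $\rho_i\le K\lambda/N$. Lemma 2.1 gives
$$
\sum_i\mathbb E[\rho_iJ_i]\le4K\lambda\xi^2. \tag{7}
$$
Let $\mu_x$ be the distribution on the register proportional to $e^{\Psi(x,\cdot)}$, and let $S_x$ be the mean of $S$ under $\mu_x$.

**Lemma A.2.**

*(i) $\mu_x(S=-1)\le Ce^{-c\xi}$.*

*(ii) If $\xi\le1$, then $c\xi-CL^{-2}\le S_x\le C\xi+CL^{-2}$.*

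*(iii) $\mathbb E\big|\mathbb E[S\mid x]-S_x\big|\le Ce^{3\xi}\,\xi L\sqrt{K\lambda}$.*

*Proof.* Let $\bar\mu\propto e^{\bar\Phi(x,\cdot)}$. Under $\bar\mu$, the units of $B_1,\dots,B_k$ are independent with means $p_i$. The pair $(1,2)$ is independent of them, and each of its profiles has probability at least $c$. The $\pm1$ parity of $B_j$ has mean at most $\tanh(H/2)^{bj}\le4^{-j}$ in absolute value. It follows that every position has probability at least $c/L$, and that $|\mathbb E_{\bar\mu}S|\le L^{-2}$.

The density of $\mu_x$ with respect to $\bar\mu$ is proportional to $e^{\Delta m/4}$. The event $t\ge3L/4$ has $\bar\mu$-probability at least $c$, and on it $\Delta m/4\ge c\xi$. On the event $S=-1$ we have $m\le0$. This proves (i). Since $Sm\ge0$,
$$
\mathbb E_{\bar\mu}\big[Se^{\Delta m/4}\big]=\mathbb E_{\bar\mu}S+\mathbb E_{\bar\mu}\big|e^{\Delta m/4}-1\big|.
$$
Together with $|\Delta m/4|\le3\xi/2$, this proves (ii).

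For (iii), let $b_i$ be the size of the block containing $i$, and define
$$
\mathcal E_\mu(f)=\sum_{i\text{ in the register}}b_i^{-1}\,\mathbb E_\mu\big[\mathbf 1\{i\text{ active}\}(\partial_if)^2\big].
$$
Let $\mu^*$ be the product measure obtained from $\bar\mu$ by making the pair uniform. We first show that
$$
\operatorname{Var}_{\mu^*}f\le CL^2\,\mathcal E_{\mu^*}(f). \tag{8}
$$

Draw $z$ from $\mu^*$ conditional on position $v$. Obtain $z'$ by redrawing the block $B(v)$ conditional on the opposite parity. Then $z'$ has law $\mu^*$ conditional on position $v+1$. Let $V_v$ be the mean of $(f(z)-f(z'))^2$.

The event $A_v$ that the position is $v$ or $v+1$ fixes the other parities and leaves $B(v)$ unrestricted. Each parity of $B(v)$ has probability at least $3/8$. So $V_v$ is at most a constant times the mean, given $A_v$, of the variance of $f$ over that block. The Efron–Stein inequality and $\mu^*(A_v)\ge c/L$ give
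$$
V_v\le CL\sum_{i\in B(v)}\mathbb E_{\mu^*}\big[\mathbf 1_{A_v}(\partial_if)^2\big].
$$
For fixed $i$, the events $A_v$ with $i\in B(v)$ are disjoint, and $i$ is active on each of them. Hence $\sum_vV_v/|B(v)|\le CL\,\mathcal E_{\mu^*}(f)$.

Given two positions, walk from the first down to $0$, then up to $4L-1$, and then down to the second, redrawing a block at every step. Each step is used at most three times. Every block is redrawn, so the final configuration is independent of the initial one. The triangle inequality for the mean-square norm, followed by the Cauchy–Schwarz inequality, gives
$$
2\operatorname{Var}_{\mu^*}f\le9\Big(\sum_v\sqrt{V_v}\Big)^2\le9\Big(\sum_v|B(v)|\Big)\Big(\sum_v\frac{V_v}{|B(v)|}\Big).
$$
With (6), this proves (8). The density of $\mu_x$ with respect to $\mu^*$ lies between $ce^{-3\xi}$ and $Ce^{3\xi}$. Therefore $\operatorname{Var}_{\mu_x}f\le Ce^{6\xi}L^2\mathcal E_{\mu_x}(f)$.

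Now take $f=\sqrt{\pi(\cdot\mid x)/\mu_x}$. Let $E$ consist of two register configurations that differ only at an active unit $i$. Since $F_i=0$ on $E$, we have $\mu_x(y_i=1\mid E)=p_i$. Thus
$$
\mu_x(E)(\partial_if)^2=\pi(E\mid x)\,\frac{\big(\sqrt{q_i(1-p_i)}-\sqrt{p_i(1-q_i)}\big)^2}{p_i(1-p_i)}\le C\,\pi(E\mid x)\,J_i,
$$
where we used $4(\sqrt a-\sqrt{a'})^2\le(a-a')\log(a/a')$. Active units have $1/b_i\le4\rho_i$. Averaging over $x$ and applying (7),
$$
\mathbb E\operatorname{Var}_{\mu_x}f\le Ce^{6\xi}L^2K\lambda\xi^2 .
$$
Finally, $f\ge0$ and $\mathbb E_{\mu_x}f^2=1$ imply $\mathbb E_{\mu_x}(f-1)^2\le2\operatorname{Var}_{\mu_x}f$. Hence
$$
\big|\mathbb E[S\mid x]-S_x\big|\le\mathbb E_{\mu_x}|f^2-1|\le2\sqrt{2\operatorname{Var}_{\mu_x}f},
$$
and (iii) follows from Jensen's inequality. $\blacksquare$

### A.5 Proof of Theorem 3.3

**Part (a).** Take $s_i=2y_i^*-1$ and $K=1/\delta$. Let $L\ge4$ be the smallest power of two for which the bound in Lemma A.2(i) is at most $\delta$. Since $\epsilon\le8\bar N$, the number $\xi$ is bounded in terms of $(\delta,r,H,\bar N)$.

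We have $L=\xi/\epsilon$. So if $\lambda/\epsilon^2$ is small enough, then $K\lambda\le1/4$ and the bound in Lemma A.2(iii) is at most $\delta$. It follows that $\pi(S=-1)\le2\delta$.

Let $X$ be the number of units in $\mathcal P$ with $Y_i\ne y_i^*$. When $S=1$, each of these units is selected with probability $K\lambda/N$, and each other unit of $\mathcal P$ with probability $\lambda/N$. In stationarity, $X$ is as likely to fall as to rise. Hence
$$
\frac{K\lambda}N\,\Lambda(-H)\,\mathbb E\big[X\mathbf 1\{S=1\}\big]\le\lambda+K\lambda\,\pi(S=-1).
$$
This gives $\mathbb EX\le(3/\Lambda(-H)+2)\,\delta N$. Only $O(k^2)=O(\log^2(2+1/\epsilon))$ units lie outside $\mathcal P$, and the condition on $N$ makes their number at most $\delta N$. Rescaling $\delta$ completes the proof.

**Part (b).** The class $\mathcal S_\lambda^\circ$ grows as $\lambda$ falls. If $\epsilon>\sqrt\lambda$, we may therefore replace $\lambda$ by $\epsilon^2$. So assume $\lambda\le\epsilon\le\sqrt\lambda$.

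Take $K=3$, so that $\rho_i=\frac\lambda N(2-s_iS\sigma_i)$ on $\mathcal P$. Let $a\in(0,1)$ be a small constant to be chosen, and let $L$ be the power of two in $(a\lambda^{-1/2}/2,\ a\lambda^{-1/2}]$. Then
$$
\frac{a\epsilon}{2\sqrt\lambda}\le\xi\le a,\qquad\frac{L^{-2}}\xi\le\frac1{\lambda L^3}\le\frac{8\sqrt\lambda}{a^3}.
$$
For $\lambda$ small enough given $a$, Lemma A.2 yields
$$
c\xi\le S_x\le C\xi,\qquad\mathbb E\big|\mathbb E[S\mid x]-S_x\big|\le Ca\xi, \tag{9}
$$
with $c$ and $C$ independent of $a$.

Consider the reduced game on $\mathcal P$ in which all other actions are fixed at zero. Let $p_i^\circ$ be its choice probabilities and $W^\circ$ its welfare under uniform selection. Let $\hat g$ be the function from Lemma A.1 for this game and $g=\sum_{i\in\mathcal P}y_i$, so that $1\le\partial_i\hat g\le1/(1-r)$.

Write $O(1)$ for terms that stay bounded as $N\to\infty$ with the other parameters fixed. Since degrees are bounded, $p_i=p_i^\circ$ for all but $O(1)$ units of $\mathcal P$. Applying (1) to $\hat g$ under uniform selection gives $W_0=W^\circ+O(1)$. Applying it under $\rho$, and using $-\sigma_i(p_i^\circ-y_i)=|p_i^\circ-y_i|$, gives
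$$
2(W^\circ-W_\rho)+\mathbb E[SZ]=O(1),\qquad Z:=\sum_{i\in\mathcal P}s_i\,|p_i^\circ-Y_i|\,\partial_i\hat g .
$$
The variable $Z$ is a function of $x$, and $|Z|\le CN$. By (9),
$$
\Big|W_\rho-W_0-\tfrac12\mathbb E[S_xZ]\Big|\le Ca\xi N+O(1). \tag{10}
$$
If every $s_i=1$, then $Z\ge\Lambda(-H)|\mathcal P|$, so
$$
W_\rho-W_0\ge(c-Ca)\xi N-O(1).
$$
Choose $a$ small, and then $N$ large. This gives $\rho^+$. Taking every $s_i=-1$ gives $\rho^-$. $\blacksquare$

### A.6 Proof of Theorem 3.4

For $\epsilon\le1/2$, the game satisfies Assumptions 1 to 3 with $r=1/2$, $H=2$ and $\bar N=1$. As before, we may assume $\epsilon\le\sqrt\lambda$. We use the process from the proof of Theorem 3.3(b). The units of $\mathcal P$ are isolated, so $\partial_i\hat g=1$ and $Z=\sum_{i\in\mathcal P}s_i|p_i-Y_i|$.

Fix a randomized rule $\hat D$ and signs with $|\sum_{i=1}^Ns_i|\le1$. Reversing all signs if necessary, we may assume that $\sum_is_i\hat d_i\le0$ with probability at least $1/2$. Put
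$$
\bar Z(D)=\mathbb E_0Z=2\sum_{i\in\mathcal P}s_ip_i(1-p_i)=c_0\sum_is_id_i+O(1),
$$
where $c_0=2(\Lambda'(0)-\Lambda'(-1))>0$.

Inequality (7) and the floor give $\sum_i\mathbb E|p_i-q_i|\le\sqrt3\,\xi N$. Under uniform selection the actions in $\mathcal P$ are independent, so $\mathbb E_0|Z-\bar Z|\le\sqrt N$. Applying (2) to $|Z-\bar Z|$ gives $\mathbb E|Z-\bar Z|\le C\xi N+\sqrt N$. Since $\xi\le a$, (9) and (10) imply that for every $D$,
$$
\big|W_\rho(D)-W_0(D)-\gamma(D)\bar Z(D)\big|\le Ca\xi N+o(N),
$$
where $\gamma(D)=\frac12\mathbb ES_x\in[c\xi,C\xi]$.

Treating $\kappa$ units with $s_i=1$ maximizes $W_0$ up to $O(1)$ and gives $\bar Z=c_0\kappa+O(1)$. Hence
$$
\max_DW_\rho(D)\ge\max_DW_0(D)+(c-Ca)\xi N-o(N).
$$
On the other hand, whenever $\sum_is_i\hat d_i\le0$,
$$
W_\rho(\hat D)\le\max_DW_0(D)+Ca\xi N+o(N).
$$
For small $a$ and large $N$, regret is thus at least $c\xi N$ with probability at least $1/2$. Regret is always nonnegative and $\xi\ge a\epsilon/(2\sqrt\lambda)$, so the theorem follows. $\blacksquare$
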